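\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator*{\lexmin}{lexmin}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{Lipschitz Learning on Graphs in Almost-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The lex-minimal extension of labels on a graph makes the steepest edge as flat as possible, then the second steepest, and so on. It solves the discrete $\infty$-Laplace equation and is the limit of $p$-Laplacian smoothing as $p\to\infty$. On a graph with $n$ vertices and $m$ edges, the best known bound for computing it is $\widetilde O(mn)$, due to Kyng, Rao, Sachdeva and Spielman. We give a deterministic algorithm that computes it to accuracy $\varepsilon$ at every vertex in $m^{1+o(1)}\log(1/\varepsilon)$ operations, when lengths and labels are polynomially bounded. Up to a subpolynomial factor, $\infty$-Laplacian systems are therefore no harder than linear Laplacian systems. The algorithm lowers a Lipschitz bound on all edges at once, tracks the Lagrange multipliers with a dynamic minimum-ratio cycle data structure, and stops tightening an edge when its multiplier becomes large. One barrier function pays for the entire sweep. As a consequence, the limit of the robustification scheme of Krishnan, Al Makdah and Pasqualetti can be computed in almost-linear time for scalar outputs. We also obtain almost-linear time algorithms for max-balancing a directed graph and for strict isotonic regression.
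\end{abstract}

\section{Introduction}\label{sec:intro}
A model that must resist perturbations of its input should vary as slowly as the data allow. The Lipschitz constant expresses only part of this requirement, because it is decided by one steep path and leaves the model free elsewhere. The standard remedy is to minimize all slopes in order of size. Given a connected graph $(\mathcal V,\mathcal E)$ with edge lengths $d_{ij}>0$, and labels $y_i$ on a nonempty set $\mathcal T\subseteq\mathcal V$, one solves
\begin{equation}\label{eq:extension}
 \lexmin_{v\in\real^{\mathcal V}}\ \sort\Big(\frac{|v_i-v_j|}{d_{ij}}\Big)_{\{i,j\}\in\mathcal E},
 \qquad\text{s.t.}\quad v_i=y_i\ \text{ for } i\in\mathcal T .
\end{equation}
Here $\sort$ lists its arguments in nonincreasing order, and lists are compared lexicographically. The solution is called the \emph{lex-minimal extension} of $y$. It is the unique extension that satisfies the discrete $\infty$-Laplace equation
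\[
 \max_{j\sim i}\frac{v_j-v_i}{d_{ij}}=\max_{j\sim i}\frac{v_i-v_j}{d_{ij}},\qquad i\notin\mathcal T,
\]
and it is the limit of $p$-Laplacian smoothing as $p\to\infty$~\cite{KRSS}.

Krishnan, Al Makdah and Pasqualetti~\cite{KAP} use this limit for provably robust training. They replace interpolation by a budget on the loss and solve the problems for $p=2,3,\dots$ in turn, with no bound on the total work. The computational price of the limit has remained unknown even for~\eqref{eq:extension}. Smoothing with $p=2$ takes nearly linear time~\cite{ST}, while the best bound for $p=\infty$ is quadratic on sparse graphs and cubic on dense ones.

\textbf{Contributions.} We close this gap up to a factor $m^{o(1)}$. In Section~\ref{sec:main} we solve~\eqref{eq:extension} to accuracy $\varepsilon$, in the maximum norm, with $m^{1+o(1)}\log(1/\varepsilon)$ operations. The theorem covers a more general problem on directed graphs with side constraints. In Section~\ref{sec:budget} we identify the limit of the scheme of~\cite{KAP} for scalar outputs, and compute it in almost-linear time. Section~\ref{sec:more} gives the consequences for max-balancing and strict isotonic regression.

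\textbf{Related work.} Lazarus et al.~\cite{LLPSU} solved~\eqref{eq:extension} on unweighted graphs in polynomial time by repeatedly fixing a steepest path. In that case the solution is the value of a tug-of-war game~\cite{PSSW}. Kyng, Rao, Sachdeva and Spielman~\cite{KRSS} find one steepest path in expected time $O(m+n\log n)$, and the whole extension in expected time $O(n(m+n\log n))$. They also give a variant that is much faster in practice, for which they were unable to prove a better bound. We know of no later improvement for exact or high-accuracy solutions. The statistical behavior of Lipschitz learning is studied in~\cite{ECRWJ,Calder,BCR}, and vector-valued versions in~\cite{SS,BHNS}.

The directed problem with unit lengths is max-balancing. Schneider and Schneider~\cite{SchSch} introduced it through a condition on cuts, which we use in an approximate form. Young, Tarjan and Orlin~\cite{YTO} solved it in time $O(mn+n^2\log n)$ by a parametric sweep. Orlin and V\'egh~\cite{OV} obtain a balancing up to a constant factor in time $O(m\sqrt n\log n)$. Strict isotonic regression~\cite{Stout} can be computed in expected time $\widetilde O(mn)$~\cite{KRS}. The algorithms of~\cite{KRSS,YTO,KRS} are exact and allow arbitrary real data. Ours is a high-accuracy solver, in the same sense as~\cite{ST}.

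Our tools come from almost-linear time flow algorithms. The power barrier and its minimization along minimum-ratio cycles are due to Chen et al.~\cite{CKLPPS}. Amortizing one barrier over a monotone sequence of updates is due to van den Brand, Liu and Sidford~\cite{BLS}. Chen, Kyng, Liu, Meierhans and Probst Gutenberg~\cite{CKLMP} carried this out in almost-linear time, and we use their data structure as a black box. Their incremental algorithm receives one arc at a time and stops at a single threshold. In~\eqref{eq:extension} all $m$ constraints move together, and the sweep must pass as many as $n$ unknown thresholds, each depending on the earlier ones. The new ingredients that handle this are a schedule under which the simultaneous motion costs only $\widetilde O(m)$ updates, and a freezing rule that passes a threshold without finding a steepest path.

\textbf{Notation.} For an arc $e$ from $i$ to $j$ we write $\nabla_e u=u_j-u_i$. A circulation is a real vector on the arcs whose inflow equals its outflow at each vertex. A cycle is always simple and directed, and $c(Z)=\sum_{e\in Z}c_e$. A number is quasipolynomial if it is at most $\exp((\log m)^{O(1)})$, and $\widetilde O$ hides factors $(\log m)^{O(1)}$. As in~\cite{KRSS}, time is counted in arithmetic operations and comparisons.

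\section{Lexicographic Lipschitz minimization and almost-linear time training}\label{sec:main}
We work with a directed form of~\eqref{eq:extension}. Take a strongly connected multigraph without loops, with $n\ge2$ vertices, $m$ arcs and a root $r$. A \emph{potential} is a real vector $u$ on the vertices with $u_r=0$. Each arc has an offset $w_e\in[-W,W]$, where $W\ge1$, and is either \emph{soft} or \emph{hard}. A soft arc has a length $d_e\in[1,U]$ and a slope
\[
 g_e(u)=\frac{w_e+\nabla_e u}{d_e}.
\]
The problem is
\begin{equation}\label{eq:general}
 \lexmin_{u}\ \sort\big(g_e(u)\big)_{e\ \mathrm{soft}},
 \qquad\text{s.t.}\quad w_e+\nabla_e u\le0\ \text{ for all hard } e .
\end{equation}
We assume that the constraints are feasible, and that the soft arcs connect all vertices when directions are ignored.

To recover~\eqref{eq:extension} with $\mathcal T\ne\mathcal V$, delete the edges inside $\mathcal T$, whose slopes are fixed, and put $y_i=0$ for $i\notin\mathcal T$. Replace each remaining edge by two opposite soft arcs, giving the arc from $i$ to $j$ the offset $y_j-y_i$. Then merge $\mathcal T$ into the root. With $u_i=v_i$ off $\mathcal T$, the slopes are the numbers $\pm|v_i-v_j|/d_{ij}$, so the two problems have the same solution.

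Optimality in~\eqref{eq:general} can be tested on cuts. For $\tau\ge0$, call a potential $u$ \emph{$\tau$-balanced} if it has the following two properties.
\begin{enumerate}
\item \emph{Feasibility:} $w_e+\nabla_e u\le\tau$ for every hard arc $e$.
\item \emph{Balance:} whenever a soft arc $e$ enters a vertex set $S$, some arc $e'$ leaving $S$ is either soft with $g_{e'}(u)\ge g_e(u)-\tau$, or hard with $w_{e'}+\nabla_{e'}u\ge-\tau$.
\end{enumerate}

\begin{theorem}\textbf{\textit{(Optimality conditions and stability)}}\label{thm:stable}
Problem~\eqref{eq:general} has a unique minimizer $u^*$, and $u^*$ is the only $0$-balanced potential. Every $\tau$-balanced potential $u$ satisfies $\|u-u^*\|_\infty\le nU\tau$.
\end{theorem}

An error made at one level of a lexicographic problem is inherited by all later levels. Theorem~\ref{thm:stable} shows that such errors do not compound, which lets us work at limited precision. Our main result is the following.

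\begin{theorem}\textbf{\textit{(Lex-minimization in almost-linear time)}}\label{thm:main}
Let $U$ be quasipolynomial. For every $\varepsilon\in(0,\frac12]$, a deterministic algorithm computes a potential $\widehat u$ with $\|\widehat u-u^*\|_\infty\le\varepsilon$ in time
\[
 m^{1+o(1)}\log(W/\varepsilon).
\]
In particular, this bound holds for the lex-minimal extension~\eqref{eq:extension} with lengths in $[1,U]$ and labels in $[-W,W]$.
\end{theorem}

We now describe the algorithm. It lowers a Lipschitz bound $\alpha$. Each soft arc is at first \emph{active} and is later \emph{frozen}, and $\alpha_e$ denotes the value of $\alpha$ at which it freezes. The current constraints are $\nabla_e u\le c_e$, with \emph{costs}
\begin{equation}\label{eq:costs}
 c_e=\begin{cases}
 \alpha d_e-w_e, & e\text{ active},\\
 \alpha_e d_e-w_e, & e\text{ frozen},\\
 \delta-w_e, & e\text{ hard},
 \end{cases}
\end{equation}
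for a small $\delta>0$. They are feasible exactly when no cycle has negative cost. Ideally, an arc would freeze as soon as it lies on a cycle of cost zero.

The algorithm stores no potential and searches for no such cycle. It stores Lagrange multipliers for the constraints, which form a positive circulation $\lambda$. It also stores outdated costs $\bar c_e\ge c_e$, since rewriting $m$ costs whenever $\alpha$ moves would be too slow. Progress is measured by the barrier function
\begin{equation}\label{eq:barrier}
 \Phi=\sum_e\Big(\bar c_e\lambda_e+\frac{\lambda_e^{-\beta}}{\beta}\Big),
\end{equation}
where $\beta>0$ is small. At a circulation minimizing $\Phi$, each cycle $Z$ has $\bar c(Z)=\sum_{e\in Z}\lambda_e^{-1-\beta}$. Thus $s_e\approx\lambda_e^{-1-\beta}$ is the share of the available slack that belongs to $e$. We let a stored cost lag by at most a quarter of this share. Accordingly, the \emph{deadline} of an active arc is the value of $\alpha$ at which $\bar c_e-c_e=s_e/4$, namely
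\[
 \frac{\bar c_e+w_e-s_e/4}{d_e}.
\]

The circulation is held in the data structure of~\cite{CKLMP}, stated in Theorem~\ref{thm:cycle}, with weights $s_e$ and gradients $\bar c_e-s_e$. Its operation \textsc{Step} has two outcomes. It may improve $\lambda$ and report the arcs whose multipliers have drifted. Otherwise it certifies that $\lambda$ nearly minimizes $\Phi$. The sweep is as follows, with parameters and initial values given in Appendix~\ref{app:main}.

\medskip
\noindent\textbf{Algorithm 1 (Sweep).} While some arc is active, call \textsc{Step} and do one of the following.
\begin{enumerate}
\item \emph{Center.} If $\lambda$ has changed, then for every reported arc $e$ set $\bar c_e\leftarrow c_e$ and recompute $s_e\approx\lambda_e^{-1-\beta}$. If such an arc is active and now has $s_e\le\delta$, freeze it.
\item \emph{Advance.} If a certificate was returned, choose an active arc $e$ with the largest deadline. Lower $\alpha$ to this deadline and set $\bar c_e\leftarrow c_e$.
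\end{enumerate}
Output the potential $\widehat u$ with $\nabla_e\widehat u=c_e$ on a spanning tree of soft arcs.
\medskip

The key point is that both operations decrease $\Phi$. An advance lowers one stored cost by $s_e/4$, and so lowers $\Phi$ by $s_e\lambda_e/4$. This is at least a constant, however little $\alpha$ has moved. Freezing keeps all cycle costs away from zero, which bounds the multipliers and keeps $\Phi$ nonnegative. Since $\Phi$ starts at $\widetilde O(m)$, there are only $\widetilde O(m)$ advances over all levels together.

An example shows why the theorem is stated with an accuracy parameter. Take a path $0,1,\dots,k$ and a further vertex $z$ adjacent to $1,\dots,k$, with unit lengths and labels $y_0=1$, $y_z=0$. The $\infty$-Laplace equation gives $v_i=2^{-i}$. The graph has $2k$ edges, but writing these values as fractions takes $\Theta(k^2)$ bits.

\section{Robustification under a loss budget and the limit $p\to\infty$}\label{sec:budget}
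We turn to the robustification problem of~\cite{KAP}, with outputs in $[0,1]$. This covers scalar regression and binary classification. Let $(\mathcal V,\mathcal E)$ be connected, with lengths in $[1,U]$. Each vertex $i\in\mathcal T$ carries a strictly convex Lipschitz loss $\ell_i:[0,1]\to\real$, for instance the total loss of the samples nearest to it. The other vertices carry no data. For $v\in[0,1]^{\mathcal V}$ put
\[
 L(v)=\sum_{i\in\mathcal T}\ell_i(v_i),\qquad
 \lip(v)=\max_{\{i,j\}\in\mathcal E}\frac{|v_i-v_j|}{d_{ij}},\qquad
 J(\alpha)=\min_{\lip(v)\le\alpha}L(v).
\]
Fix a budget $B$ with $\min L\le B<J(0)$. For larger budgets a constant model is optimal. With any fixed weights $a_{ij}>0$, the $p$-th stage of the scheme is
\begin{equation}\label{eq:p}
 \min_{v\in[0,1]^{\mathcal V}}\ \sum_{\{i,j\}\in\mathcal E}a_{ij}\Big(\frac{|v_i-v_j|}{d_{ij}}\Big)^p,
 \qquad\text{s.t.}\quad L(v)\le B .
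\end{equation}
The discrete scheme in~\cite{KAP} is the case of unit lengths. The smallest Lipschitz constant compatible with the budget is $\alpha^*=\min\{\alpha: J(\alpha)\le B\}$.

\begin{theorem}\textbf{\textit{(The limiting model)}}\label{thm:limit}
All minimizers of $L$ subject to $\lip(v)\le\alpha^*$ have the same restriction $y^*$ to $\mathcal T$. The lex-minimal extension $v^\infty$ of $y^*$ is the unique lexicographic minimizer of the sorted slopes subject to $L(v)\le B$. Any minimizers $v^p$ of~\eqref{eq:p} converge to $v^\infty$ as $p\to\infty$.
\end{theorem}

This description allows us to skip the sequence of problems~\eqref{eq:p}.

\begin{theorem}\textbf{\textit{(Robustification in almost-linear time)}}\label{thm:budget}
Suppose that each $\ell_i$ is $P$-Lipschitz and $(1/P)$-strongly convex, where $P\ge1$, and can be evaluated in constant time. If $U$, $P$ and $1/\varepsilon$ are at most $m^{O(1)}$, then a deterministic algorithm computes $\widehat v$ with
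\[
 \|\widehat v-v^\infty\|_\infty\le\varepsilon,\qquad |\lip(\widehat v)-\alpha^*|\le2\varepsilon,
\]
in time $m^{1+o(1)}$.
\end{theorem}

Continuation in $p$ cannot match this bound. Join one unlabeled vertex, with unit lengths and weights, to three vertices whose values the budget forces to be $0$, $0$ and $1$. Its value in~\eqref{eq:p} is
\[
 \frac1{1+2^{1/(p-1)}}=\frac12-\frac{\log2}{4p}+O(p^{-2}).
\]
Increasing $p$ by one at a time therefore needs $\Omega(1/\varepsilon)$ stages, even on four vertices.

\section{Consequences for balancing and isotonic regression}\label{sec:more}
Two other classical problems are instances of~\eqref{eq:general}.

In \emph{max-balancing}~\cite{SchSch,YTO} we are given a strongly connected graph with weights $w_e$. We seek a potential such that, across every cut, the largest value of $w_e+\nabla_eu$ is the same in both directions. This is the definition of a $0$-balanced potential when all arcs are soft and have unit length. For $w_{ij}=\log|A_{ij}|$, it gives a diagonal similarity that balances an irreducible matrix $A$ in the maximum norm.

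In \emph{strict isotonic regression}~\cite{Stout,KRS} we are given an acyclic graph, observations $y_i$ and weights $\theta_i\in[1/U,1]$. We lexicographically minimize $\sort(\theta_i|v_i-y_i|)$ subject to $v_i\le v_j$ for each arc $(i,j)$. Add a root $r$, and soft arcs $(r,i)$ and $(i,r)$ with length $1/\theta_i$ and offsets $-y_i$ and $y_i$. Replace each original arc $(i,j)$ by a hard arc $(j,i)$ with offset zero. The result is again~\eqref{eq:general}. Theorems~\ref{thm:stable} and~\ref{thm:main} now give the following.

\begin{corollary}\textbf{\textit{(Balancing and strict isotonic regression)}}
Let the $w_e$, respectively the $y_i$, lie in $[-W,W]$, and let $U$ be quasipolynomial. The max-balancing potential and the strict isotonic regression can be computed deterministically, to accuracy $\varepsilon\le\frac12$ in the maximum norm, in time $(m+n)^{1+o(1)}\log(W/\varepsilon)$.
\end{corollary}

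The regression can be made exactly monotone without increasing the error. It suffices to replace each value by the maximum over that vertex and its predecessors.

\section{Conclusion}
On a graph with scalar labels, the limit of $p$-Laplacian smoothing can be computed to high accuracy in almost-linear time, under interpolation constraints or under a loss budget. The levels of the lexicographic problem are still visited in order, but they share one barrier function and so are paid for together.

Several questions remain. The factor $m^{o(1)}$ inherited from~\cite{CKLMP} is large, and we make no claim of practical speed. We do not improve the bound $\widetilde O(mn)$ for exact solutions with arbitrary real lengths. Finally, vector outputs with the Euclidean norm are not covered, because their multipliers do not form a single circulation.

\section{Broader impact}
This is a result on computational complexity. It may guide the design of faster solvers for robust and semi-supervised learning on graphs. It involves no data and no deployed system.

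\appendix

\section{Mathematical preliminaries}\label{app:prelim}
\textbf{Cycles and potentials.} The system $\nabla_eu\le c_e$ is feasible if and only if no cycle has negative cost. Every nonnegative circulation is a sum $\lambda=\sum_Zx_Z\mathbf 1_Z$ over cycles, with $x_Z\ge0$. If all cycles have nonnegative cost, keeping only the cycles through a given arc $e$ yields
\begin{equation}\label{eq:decomp}
 \langle c,\lambda\rangle\ \ge\ \lambda_e\min_{Z\ni e}c(Z).
\end{equation}

\textbf{Dynamic minimum-ratio cycles.} The following result is the only nonelementary input to Theorem~\ref{thm:main}. It is the fully dynamic minimum-ratio cycle structure of~\cite{CKLMP}, together with the dynamic trees used there to store the flow and detect its changes. This flow bookkeeping involves the weights only, and not the gradients. The weights are called lengths in~\cite{CKLMP}.

\begin{theorem}\textbf{\textit{(Chen, Kyng, Liu, Meierhans and Probst Gutenberg~\cite{CKLMP})}}\label{thm:cycle}
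There are a number $\kappa=m^{-o(1)}\le1$ and a deterministic data structure with the following properties. It is initialized with a directed multigraph with $m$ arcs, weights $s_e>0$, gradients $\gamma_e\in\real$, a circulation $\lambda$, and parameters $q,\eta\in[m^{-o(1)},1]$. It stores $\lambda$ implicitly and supports two operations.
\begin{itemize}
\item \textsc{Update} changes the gradient of any arc, or the weight of an arc that has just been reported.
\item \textsc{Step} either certifies that $\langle\gamma,\Delta\rangle\ge-q\sum_es_e|\Delta_e|$ for every circulation $\Delta$, or adds to $\lambda$ a circulation $\Delta$ with
\[
 \langle\gamma,\Delta\rangle=-\kappa q\eta,\qquad \sum_es_e|\Delta_e|\le\eta .
\]
In the second case it reports a set of arcs with their current values $\lambda_e$. Every unreported arc satisfies $s_e|\lambda_e-\bar\lambda_e|\le\eta$, where $\bar\lambda_e$ is its last reported value, or its initial value if it was never reported.
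\end{itemize}
Suppose that $s_e$, $1/s_e$, $|\gamma_e|$ and $|\lambda_e|$ stay quasipolynomial, and let $t\le m^{O(1)}$. Then $t$ calls to \textsc{Step} make $(m+t)m^{o(1)}$ reports in total, and initialization followed by any $t$ operations takes time $(m+t)m^{o(1)}$. The operations may depend on earlier answers.
\end{theorem}

\textbf{Minimum-cost flow.} The next result is used only for Theorem~\ref{thm:budget}. It is the linear programming dual of the minimum-cost circulation problem with capacities $k_e$ and costs $b_e$. An optimal $h$ is given by shortest-path distances in the residual graph of an optimal circulation, and the same algorithms compute these distances.

\begin{theorem}\textbf{\textit{(Chen et al.~\cite{CKLPPS}, van den Brand et al.~\cite{Det})}}\label{thm:flow}
On a graph with $m$ arcs, let $k_e\ge0$ and $b_e$ be integers of size $m^{O(1)}$. An integer vector $h$ that minimizes $\sum_ek_e\max\{\nabla_eh-b_e,0\}$ over all real vectors can be found deterministically in time $m^{1+o(1)}$.
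\end{theorem}

\section{Proof of Theorem~\ref{thm:stable} (Optimality conditions and stability)}\label{app:stable}
\emph{(i) Existence.} The hard constraints are feasible, so shortest paths give a feasible potential whose values differ by at most $nW$. Its slopes are at most $(n+1)W$. Every feasible potential with no larger maximal slope has $\nabla_eu\le(n+2)UW$ on all arcs. By strong connectivity it satisfies
\begin{equation}\label{eq:apriori}
 \|u\|_\infty\le2n^2UW .
\end{equation}
These potentials form a nonempty compact set, and each entry of the sorted list of slopes is continuous in $u$. Minimizing the entries one after another gives a minimizer $u^*$, which satisfies~\eqref{eq:apriori}.

\emph{(ii) Every minimizer is $0$-balanced.} Suppose that balance fails for a set $S$ and a soft arc $e$ entering it. Then every hard arc leaving $S$ is slack, and every soft arc leaving $S$ has slope below $g=g_e(u^*)$. Lower $u^*$ slightly on $S$, and add a constant to restore $u_r=0$. Feasibility is preserved, and slopes that were below $g$ stay below $g$. No slope that was at least $g$ increases, and the slope of $e$ decreases. The sorted list therefore decreases lexicographically, a contradiction.

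\emph{(iii) Stability.} Let $u$ be $\tau$-balanced and put $h=u-u^*$. Suppose that two consecutive values of $h$ differ by $b>U\tau$, and let $S$ be the set of vertices above this gap. Then $\nabla_eh\ge b$ on arcs entering $S$, and $\nabla_eh\le-b$ on arcs leaving $S$. Hence
\[
 w_e+\nabla_eu\le-b<-\tau\ \text{ on hard arcs leaving }S,\qquad
 w_e+\nabla_eu^*\le\tau-b<0\ \text{ on hard arcs entering }S .
\]
Let $g_{\rm in}$ and $g_{\rm out}$ be the largest slopes of soft arcs entering and leaving $S$, with the value $-\infty$ if there are none. By the last display, balance of $u$ at $S$ and of $u^*$ at the complement of $S$ must be witnessed by soft arcs. Thus
\[
 g_{\rm out}(u)\ge g_{\rm in}(u)-\tau,\qquad g_{\rm in}(u^*)\ge g_{\rm out}(u^*).
\]
Some soft arc crosses the cut, so these inequalities show that soft arcs cross it in both directions. It follows that
\[
 \tau\ \ge\ g_{\rm in}(u)-g_{\rm out}(u)\ \ge\ g_{\rm in}(u^*)-g_{\rm out}(u^*)+\frac{2b}{U}\ >\ \tau,
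\]
which is impossible. All gaps are therefore at most $U\tau$. Since $h_r=0$, we get $\|h\|_\infty\le nU\tau$. The case $\tau=0$ gives both uniqueness statements.\qed

\section{Proof of Theorem~\ref{thm:main} (Lex-minimization in almost-linear time)}\label{app:main}
In steps (i)--(vi) we assume $W\le5mU$, and show that Algorithm~1 reaches accuracy $\frac12$ in time $m^{1+o(1)}$. Step (vii) deduces the general case.

\emph{(i) Parameters and invariants.} With $\kappa$ from Theorem~\ref{thm:cycle}, put
\[
 R=1000\,mU,\qquad \tau=\frac1R,\qquad \delta=R^{-8},\qquad
 \beta=\frac1{\lceil11\log_2R\rceil},\qquad M=\frac{3m}\beta,\qquad
 q=\frac14,\qquad \eta=\frac\kappa{100}.
\]
Then $n\le m\le R$, $W\le R$ and $M\le R^2$. At the start, and whenever $e$ is reported, we set $s_e$ to $\bar\lambda_e^{-1-\beta}$ up to a relative error of at most $\eta$. The gradient given to the data structure is always $\gamma_e=\bar c_e-s_e$. We prove that the following statements hold at the start and after every iteration.
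\begin{enumerate}
\item[(I1)] Every arc has $0\le\bar c_e-c_e\le s_e/4$.
\item[(I2)] Every active arc has $s_e>\delta$.
\item[(I3)] Every cycle has $c(Z)\ge\delta/2$.
\item[(I4)] The circulation $\lambda$ is positive, and $\Phi\le M$.
\end{enumerate}

We start with all soft arcs active, $\alpha=2R^2$ and $\bar c=c$, so that $c_e\le3R^3$. A cycle containing a soft arc costs at least $2R^2-nW\ge\delta$. A cycle of hard arcs costs at least $\delta$, because the hard constraints are feasible. This gives (I1) and (I3).

To construct $\lambda$, fix one spanning tree directed away from $r$ and one directed towards $r$. For each arc $(i,j)$, take the closed walk that goes from $r$ to $i$ in the first tree, crosses the arc, and returns in the second tree. The sum of these walks has entries in $[1,2m+1]$ and is computed in time $O(m)$ by subtree sums. Divide it by $9R^4$ to obtain $\lambda$. Then $R^{-5}\le\lambda_e\le1/(3R^3)$, so $\bar c_e\lambda_e\le1$ and $\lambda_e^{-\beta}\le2$. Hence $\Phi\le m+2m/\beta\le M$ and $s_e\ge1-\eta>\delta$. This gives (I2) and (I4).

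\emph{(ii) Consequences of the invariants.} By (I3), (I4), the inequality $\bar c\ge c$ and~\eqref{eq:decomp}, every arc satisfies
\begin{equation}\label{eq:chain}
 0<\frac\delta2\lambda_e\le\langle c,\lambda\rangle\le\langle\bar c,\lambda\rangle\le\Phi\le M\le R^2 .
\end{equation}
Thus $\lambda_e\le R^{11}$ and $\lambda_e^\beta\le2$. Applying this at the time when $s_e$ was last set gives
\begin{equation}\label{eq:product}
 s_e\bar\lambda_e\ge(1-\eta)\bar\lambda_e^{-\beta}\ge0.49 .
\end{equation}

Since $\langle\bar c,\lambda\rangle>0$, we also have $\lambda_e^{-\beta}\le\beta M=3m$, so $\lambda_e\ge(3m)^{-1/\beta}$. Costs never increase, and each arc lies on a cycle of positive cost, so $-3R^4\le c_e\le\bar c_e\le3R^3$. All the quantities that Theorem~\ref{thm:cycle} requires to be quasipolynomial are therefore so. In particular, since $1/\beta$ is an integer, $s_e$ can be computed by bisection in $\widetilde O(1)$ operations.

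\emph{(iii) A centering iteration lowers $\Phi$ by at least $13\eta^2$.} The added circulation satisfies $\langle\gamma,\Delta\rangle=-25\eta^2$ and $\sum_es_e|\Delta_e|\le\eta$. Let $\lambda'$ lie on the segment from $\lambda$ to $\lambda+\Delta$, and let $s_e$ and $\bar\lambda_e$ have their values from before the step. Then $s_e|\lambda'_e-\bar\lambda_e|\le2\eta$, so~\eqref{eq:product} gives $|\lambda'_e/\bar\lambda_e-1|\le5\eta$. In particular $\lambda'$ is positive. As $\beta\le1$ and $\eta\le1/100$,
\[
 1-12\eta\ \le\ \frac{(1+5\eta)^{-2}}{1+\eta}\ \le\ \frac{(\lambda'_e)^{-1-\beta}}{s_e}
 \ \le\ \frac{(1-5\eta)^{-2}}{1-\eta}\ \le\ 1+12\eta .
\]
The derivative of $\Phi$ at $\lambda'$ in the direction $\Delta$ is therefore
\[
 \sum_e\big(\bar c_e-(\lambda'_e)^{-1-\beta}\big)\Delta_e
 \ \le\ \langle\gamma,\Delta\rangle+12\eta\sum_es_e|\Delta_e|\ \le\ -13\eta^2 .
\]
Integrating along the segment gives the claimed decrease. Setting $\bar c_e\leftarrow c_e$ on the reported arcs can only lower $\Phi$ further, so (I4) is preserved. These are the only arcs whose weights change, and they now have $\bar c_e=c_e$, so (I1) is preserved. The freezing rule preserves (I2). No cost $c_e$ changes, so (I3) is preserved.

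\emph{(iv) An advance lowers $\Phi$ by at least $1/10$.} By (I1), every deadline is at most the current $\alpha$. Moving to the largest deadline therefore does not increase $\alpha$, and it preserves (I1). The weights do not change, so (I2) is preserved.

For (I3), apply the certificate to the indicator of a cycle $Z$. It gives $\bar c(Z)-s(Z)\ge-s(Z)/4$. After $\alpha$ is lowered, and before the stored cost is rewritten, (I1) then yields
\[
 c(Z)\ \ge\ \bar c(Z)-\tfrac14s(Z)\ \ge\ \tfrac12s(Z).
\]
If $Z$ contains an active arc, this exceeds $\delta/2$ by (I2). Otherwise the cost of $Z$ has not changed. So (I3) is preserved.

Finally, the stored cost of the chosen arc falls by exactly $s_e/4$. By~\eqref{eq:product}, $\Phi$ falls by
\[
 \frac{s_e\lambda_e}4\ \ge\ \frac{s_e\bar\lambda_e-\eta}4\ \ge\ \frac1{10}.
\]
This preserves (I4) and completes the induction.

\emph{(v) Running time.} By~\eqref{eq:chain}, $\Phi$ stays in $[0,M]$. So there are at most $10M$ advances and $M/(13\eta^2)$ centering iterations, and the algorithm stops after $m^{1+o(1)}$ calls to \textsc{Step}. These calls make $m^{1+o(1)}$ reports. Each report or advance changes the stored data of one arc. The costs $c_e$ are evaluated from~\eqref{eq:costs} when needed. A deadline depends only on the stored data of its own arc, so the deadlines can be kept in a heap. By Theorem~\ref{thm:cycle}, the total time is $m^{1+o(1)}$.

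\emph{(vi) Accuracy.} At termination every soft arc is frozen. By (I3) there is a potential $u$ with $\nabla_eu\le c_e$ for the final costs. We show that $u$ is $\tau$-balanced. Feasibility holds because $\delta\le\tau$.

Fix a soft arc $e$, and let $c'$ and $\lambda'$ be the costs and multipliers at the moment it froze. At that moment $s_e\le R^{-8}$, so $(\lambda'_e)^{1+\beta}\ge(1-\eta)R^8$ and hence $\lambda'_e\ge R^3$. By~\eqref{eq:decomp} and~\eqref{eq:chain}, some cycle $Z$ through $e$ has $c'(Z)\le R^2/R^3=\tau$. Costs never increase, so the numbers $c'_{e'}-\nabla_{e'}u$ are nonnegative. Their sum over $Z$ is $c'(Z)$. Therefore
\begin{equation}\label{eq:tight}
 c'_{e'}-\tau\ \le\ \nabla_{e'}u\ \le\ c'_{e'}\qquad\text{for all }e'\in Z .
\end{equation}

If $e$ enters a set $S$, some $e'\in Z$ leaves $S$. If $e'$ is hard, \eqref{eq:tight} gives $w_{e'}+\nabla_{e'}u\ge-\tau$. If $e'$ is soft, then it was either active when $e$ froze or had frozen earlier. In both cases $c'_{e'}\ge\alpha_ed_{e'}-w_{e'}$. Since $d_{e'}\ge1$ and $g_e(u)\le\alpha_e$, we obtain
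\[
 g_{e'}(u)\ \ge\ \alpha_e-\tau\ \ge\ g_e(u)-\tau .
\]
So $u$ is $\tau$-balanced, and Theorem~\ref{thm:stable} gives $\|u-u^*\|_\infty\le nU\tau$.

The case $e'=e$ of~\eqref{eq:tight} shows that the final cost of each soft arc is within $\tau$ of $\nabla_eu$. Summing along the spanning tree gives $\|\widehat u-u\|_\infty\le n\tau$. Hence $\|\widehat u-u^*\|_\infty\le2nU\tau\le\frac12$.

\emph{(vii) Refinement.} Now let $W$ be arbitrary, and suppose that we have a potential $\widehat u$ with $\|\widehat u-u^*\|_\infty\le\rho$. The potential $h^*=(u^*-\widehat u)/\rho$ solves~\eqref{eq:general} for the offsets $w'_e=(w_e+\nabla_e\widehat u)/\rho$, and $|\nabla_eh^*|\le2$ on every arc. These offsets may be large. We replace them by small ones that have the same solution.

Sort the numbers $t_e=w'_e/d_e$ of the soft arcs. Shrink every gap larger than $5$ between consecutive values to $5$, and translate so that the smallest value is zero. Call the results $t''_e$, and put $w''_e=t''_ed_e\in[0,5mU]$. For any two soft arcs, the differences $t_e-t_{e'}$ and $t''_e-t''_{e'}$ are either equal, or have the same sign and absolute value at least $5$. The potential $h^*$ changes a difference of slopes by at most $4$. So the slopes of $h^*$ are ordered in the same way, including ties, under $w'$ and $w''$.

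On hard arcs $w'_e\le2$, and we put $w''_e=\max\{w'_e,-3\}$. Then $h^*$ remains feasible, with the same tight arcs.

It follows that $h^*$ is $0$-balanced for $w''$. By Theorem~\ref{thm:stable} it is the solution for $w''$. Steps (i)--(vi) give $\widehat h$ with $\|\widehat h-h^*\|_\infty\le\frac12$, and then $\widehat u+\rho\widehat h$ is within $\rho/2$ of $u^*$. By~\eqref{eq:apriori} we may start from $\widehat u=0$ and $\rho=2n^2UW$. After $O(\log(nUW/\varepsilon))$ rounds, each taking time $m^{1+o(1)}$, the error is at most $\varepsilon$.\qed

\section{Proof of Theorem~\ref{thm:limit} (The limiting model)}
\emph{(i) Continuity of $J$.} Let the losses be $P$-Lipschitz, and let $\lip(v)\le\alpha+t$ with $t>0$. Contract $v$ towards one of its values by the factor $\alpha/(\alpha+t)$. The result lies in $[0,1]^{\mathcal V}$, has Lipschitz constant at most $\alpha$, and differs from $v$ by at most $nUt$ at each vertex. Hence
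\begin{equation}\label{eq:Jlip}
 0\le J(\alpha)-J(\alpha+t)\le n^2UPt .
\end{equation}
Since $J(1)=\min L\le B<J(0)$, we get $0<\alpha^*\le1$ and $J(\alpha^*)=B$.

\emph{(ii) The lexicographic minimizer.} Every $v$ with $L(v)\le B$ has $\lip(v)\ge\alpha^*$. Those with equality are exactly the minimizers of $L$ on the convex set $\{\lip(v)\le\alpha^*\}$. By strict convexity they share a restriction $y^*$ to $\mathcal T$. Truncation to $[0,1]$ increases no absolute slope, so the lex-minimal extension $v^\infty$ of $y^*$ takes values in $[0,1]$. It has loss $B$ and Lipschitz constant $\alpha^*$. Any competitor either has a larger Lipschitz constant or is another extension of $y^*$. So $v^\infty$ is the unique lexicographic minimizer.

\emph{(iii) Convergence.} Let $v$ be a limit point of $v^p$ as $p\to\infty$. Comparing $v^p$ with $v^\infty$ in~\eqref{eq:p} gives $\lip(v^p)\le C^{1/p}\alpha^*$, with $C$ independent of $p$. Thus $\lip(v)\le\alpha^*$ and $L(v)\le B$, so $v=y^*$ on $\mathcal T$.

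By truncation, $v^p$ minimizes the objective of~\eqref{eq:p} among all real vectors with the same values on $\mathcal T$. Let $S\subseteq\mathcal V\setminus\mathcal T$ be nonempty. Differentiating with respect to a shift of $v^p$ on $S$ gives
\[
 \sum_{e\text{ entering }S}\frac{a_e}{d_e}\,|g_e|^{p-2}g_e=0,\qquad g_e=\frac{\nabla_ev^p}{d_e}.
\]
So the largest slopes of $v^p$ entering and leaving $S$ are nonnegative, and each is at most $(C')^{1/(p-1)}$ times the other, with $C'$ independent of $p$. For $v$ they are therefore equal. This says that $v$ is $0$-balanced, and Theorem~\ref{thm:stable} gives $v=v^\infty$. By compactness, $v^p\to v^\infty$.\qed

\section{Proof of Theorem~\ref{thm:budget} (Robustification in almost-linear time)}
Let $\rho=m^{-O(1)}$ be the reciprocal of an integer, to be chosen at the end. Step (i) is a reduction to linear programming in the manner of~\cite{HS}. Related results for convex flows appear in~\cite{CKLPPS}.

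\emph{(i) Training with a fixed Lipschitz bound.} Fix $\alpha\in[0,1]$, and let $K$ be the set of $v\in[0,1]^{\mathcal V}$ with $|v_i-v_j|\le\rho\lceil\alpha d_{ij}/\rho\rceil$ on every edge. Let $v^\circ$ minimize $L$ over the grid points of $K$, meaning those with coordinates in $\rho\mathbb Z$. Rounding down a minimizer for $J(\alpha)$ shows that $L(v^\circ)\le J(\alpha)+nP\rho$.

Given a grid point $v\in K$, put $D_i(h)=\ell_i(v_i+h)-\ell_i(v_i)$ on $[-v_i,1-v_i]$. Let $\widetilde D_i$ be its piecewise linear interpolant with nodes at $0$, at the endpoints, and at the points $\pm2^k\rho$, $k\ge0$, of the interval. It is convex, has $O(\log m)$ pieces, and satisfies $\widetilde D_i\ge D_i$. For a nonzero multiple $h$ of $\rho$ in the interval, there is a node $b$ between $h/2$ and $h$. Convexity gives
\[
 \widetilde D_i(h/2)\le\frac h{2b}D_i(b)\le\frac12D_i(h).
\]
Taking $h=v^\circ_i-v_i$, we see that the minimum of $\sum_{i\in\mathcal T}\widetilde D_i(h_i)$ subject to $v+h\in K$ is at most $(L(v^\circ)-L(v))/2$.

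Round the slopes of each $\widetilde D_i$ down to multiples of $\rho$, keeping its value at zero. This preserves convexity and changes the function by at most $\rho$. The rounded problem is an instance of Theorem~\ref{thm:flow}, after scaling and adding a root. Indeed, up to a constant, a convex piecewise linear function on an interval is a nonnegative combination of hinges. The constraints defining $K$ are imposed by hinges with sufficiently large polynomial coefficients, since an integer solution that violates one does so by at least one unit. In time $m^{1+o(1)}$ we therefore find a grid point $v'\in K$ with
\[
 L(v')-L(v^\circ)\le\tfrac12\big(L(v)-L(v^\circ)\big)+2n\rho .
\]
Starting from $v=0$, after $O(\log m)$ repetitions this gap is at most $5n\rho$. We have then found $v$ with
\begin{equation}\label{eq:oracle}
 \lip(v)\le\alpha+\rho,\qquad L(v)\le J(\alpha)+6nP\rho .
\end{equation}

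\emph{(ii) Locating $\alpha^*$.} Accept $\alpha$ if the vector in~\eqref{eq:oracle} has $L(v)\le B+6nP\rho$. Every $\alpha\ge\alpha^*$ is accepted, including $\alpha=1$. Bisection over the multiples of $\rho$ finds an accepted $\alpha$ such that either $\alpha=0$ or $\alpha-\rho$ is rejected. In both cases $\alpha\le\alpha^*+\rho$. The corresponding vector satisfies
\[
 \lip(v)\le\alpha^*+2\rho,\qquad L(v)\le B+6nP\rho .
\]

\emph{(iii) Accuracy on $\mathcal T$.} The midpoint $z=(v+v^\infty)/2$ has $\lip(z)\le\alpha^*+\rho$. By~\eqref{eq:Jlip} and strong convexity,
\[
 B-n^2UP\rho\ \le\ L(z)\ \le\ B+3nP\rho-\frac1{8P}\sum_{i\in\mathcal T}(v_i-y^*_i)^2 .
\]
Hence $|v_i-y_i^*|\le t$ for all $i\in\mathcal T$, where $t=6nP\sqrt{U\rho}$.

\emph{(iv) Accuracy off $\mathcal T$.} Changing the labels by at most $t$ changes each offset in~\eqref{eq:general} by at most $t$. The solution for the labels $v|_{\mathcal T}$ is therefore $2t$-balanced for the labels $y^*$. By Theorem~\ref{thm:stable}, the lex-minimal extension of $v|_{\mathcal T}$ is within $2nUt$ of $v^\infty$. Choose $\rho$ so that $2nUt\le\varepsilon/2$, and compute this extension to accuracy $\varepsilon/2$ by Theorem~\ref{thm:main}. The result $\widehat v$ satisfies $\|\widehat v-v^\infty\|_\infty\le\varepsilon$. Since all lengths are at least one, it also satisfies $|\lip(\widehat v)-\alpha^*|\le2\varepsilon$.\qed

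\end{document}
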